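# Global Convergence of Decentralized Primary Frequency Control with a Common Frequency Band in Radial Lossless Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attraction regions of decentralized primary frequency control in lossless networks with constant voltage magnitudes, sinusoidal power flows, and governor and turbine dynamics. We add at every bus a continuous, memoryless limiter that is idle inside a frequency band common to all buses. For radial networks we prove that every trajectory converges to an equilibrium that minimizes total cost, under three conditions. Generator gains are below four times the local damping. The band contains the optimal frequency, and the limiters are sufficiently steep and large. Each line can carry its steady-state flow at both ends of the band, with an explicit margin for inertia. If the control laws are smooth near the optimum, almost every trajectory converges to the secure equilibrium. As the band narrows, the line condition becomes strict feasibility of the power flow, so convergence holds up to the static transfer limit for any inertia. Convergence extends to radially interconnected meshed areas that are nondegenerate and sufficiently stiff. Examples show that load control without limiters can destroy global convergence, and that the bands must agree.

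## I. INTRODUCTION

Primary frequency control must rebalance a power network after a disturbance, and should do so at low cost. Zhao and Low [1], building on [2], showed that local frequency feedback on generators and loads can be designed so that every equilibrium solves a network-wide problem called *optimal frequency control* (OFC). Their stability result is local. They left open how large the attraction regions are and how closing the loop changes them. This matters because a fault can leave the system far from equilibrium, where lines slip poles.

Passivity and secant conditions [4], [5] have since relaxed the gain bound of [1], but they too are local for sinusoidal flows. On a radial network a stable equilibrium exists when the required flows are below the line capacities [6]. This does not imply convergence. A single lightly damped machine already has a stable out-of-step motion next to its equilibrium [7], and tree-like parts of a grid are particularly prone to such motions [8].

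Global results are of two kinds. The first gives sufficient conditions on a given system, either for small injections [9] or through Leonov functions for droop-controlled microgrids [10] and acyclic Kuramoto networks [11]. These conditions tie the admissible loading to the dynamic parameters and cannot reach the static limit in general, because out-of-step motions exist below it. The second uses decentralized integral control [12], which converges globally but gives up the optimal allocation. Controllers that keep frequencies in a band were designed in [13] as a safety measure, with a local convergence guarantee.

In this paper we show that a frequency band also gives global convergence, provided all buses use the same band. The reason is that no bus can run faster than the top of the band. A bus that receives too much power is driven to that speed, so its upstream neighbor cannot outrun it. On a tree we turn this observation into a bound on the number of pole slips, and an energy function then gives convergence.

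The result (Theorem 1) requires a generator gain bound and limiters that are sufficiently steep and large. Under these assumptions, strict feasibility of the optimal power flow is enough for global convergence with a narrow band around the optimal frequency, and feasibility is necessary (Corollary 1). The control is bounded and uses only local frequency, and the limiters leave the equilibria and the nearby dynamics unchanged. We know of no earlier result of this kind that reaches the static transfer limit with arbitrary inertia.

Section II gives the model and Section III the control. Section IV proves convergence, first for radial networks and then for radially interconnected meshed areas. Section V presents three examples, and Section VI concludes.

## II. POWER NETWORK MODEL

We write $[x]_a^b=\max\{\min\{x,b\},a\}$ and $x_+=\max\{x,0\}$. The symbol $\mathbf 1\{\cdot\}$ is an indicator and $|\cdot|$ is the Euclidean norm.

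We use the structure preserving model [3] with the generator dynamics of [1]. The network is a connected graph whose buses $\mathcal N$ consist of generators $\mathcal G$ and loads $\mathcal L$. Lines are lossless and voltage magnitudes are constant. Line $(j,k)$ has capacity $Y_{jk}>0$, and $\theta_{jk}:=\theta_j-\theta_k$. For $j\in\mathcal N$,

$$
\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-F_j(\theta),\qquad F_j(\theta)=\sum_{k\sim j}Y_{jk}\sin\theta_{jk}. \tag{1}
$$

Here $\omega_j$ is the frequency deviation and $D_j>0$ is the damping. The inertia $M_j$ is positive on $\mathcal G$ and zero on $\mathcal L$. The injection $p_j$ is the primary control. The injection $u_j$, which is absent from [1], comes from a fast resource at the bus, such as a controllable load or a battery. For $j\in\mathcal G$ the command $p_j^c$ acts through a governor and a turbine:

$$
\tau_{g,j}\dot a_j=-a_j+p_j^c,\qquad \tau_{b,j}\dot p_j=-p_j+a_j. \tag{2}
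$$

The state consists of the angle differences and $(\omega_j,a_j,p_j)_{j\in\mathcal G}$. Along a trajectory we treat angles as real numbers, so convergence of the angle differences means that only finitely many poles are slipped.

**Definition 1.** An *equilibrium* is a closed-loop solution with constant state, considered modulo $2\pi$ in the angles. It is *secure* if $\cos\theta_{jk}>0$ on every line. A line is a *bridge* if removing it disconnects the network. The network is *radial* if every line is a bridge.

## III. DECENTRALIZED PRIMARY FREQUENCY CONTROL

### A. Optimal Frequency Control Problem

Given strictly convex costs $c_j$, the OFC problem of [1] is

$$
\min_{p,d}\ \sum_j\Big(c_j(p_j)+\frac{d_j^2}{2D_j}\Big)\quad\text{subject to}\quad\sum_j(p_j-d_j)=0,\quad \underline p_j\le p_j\le\overline p_j .
$$

The associated feedback is

$$
\phi_j(\omega):=\big[(c_j')^{-1}(-\omega)\big]_{\underline p_j}^{\overline p_j},\qquad p_j^c=\phi_j(\omega_j)\ \ (j\in\mathcal G),\qquad p_j=\phi_j(\omega_j)\ \ (j\in\mathcal L). \tag{3}
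$$

An uncontrolled bus has constant $\phi_j$.

**Condition 1.** Each $\phi_j$ is nonincreasing and Lipschitz with a constant $L_j>0$. For $j\in\mathcal G$, $L_j<4D_j$.

The Lipschitz property holds if $c_j''\ge1/L_j$. The gain bound is the secant condition of [5]; the bound in [1] is $L_j<D_j$. Load-side gains are unrestricted.

Let $g_j(\omega):=D_j\omega-\phi_j(\omega)$ be the steady-state net demand of bus $j$. The sum $\sum_jg_j$ is strictly increasing and has a unique zero $\omega^*$. By the optimality conditions, as in [1, Theorem 1], OFC is solved by $p_j^*=\phi_j(\omega^*)$ and $d_j^*=D_j\omega^*$. The optimal net injections are $F_j^*:=-g_j(\omega^*)$.

### B. Design of the Frequency Limiters

Fix a band $[\underline\omega,\overline\omega]$ of width $\Delta$, the same at all buses.

**Definition 2.** An *$\varepsilon$-limiter* of capacity $R_j$ is a nonincreasing Lipschitz function $u_j(\omega_j)$ that equals $0$ on the band, $R_j$ for $\omega_j\le\underline\omega-\varepsilon$, and $-R_j$ for $\omega_j\ge\overline\omega+\varepsilon$.

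The actual thresholds of different buses may thus differ by less than $\varepsilon$. Since $-\omega$ acts as a price in (3), the limiters amount to a price cap and a price floor shared by all buses.

**Condition 2.** The band satisfies $\underline\omega<\omega^*<\overline\omega$, and for every $j$,

$$
R_j>\sum_{k\sim j}Y_{jk}+\max\{|\underline p_j|,|\overline p_j|\}+D_j\max\{|\underline\omega|,|\overline\omega|\}.
$$

At a load bus, (1) determines $\omega_j$ as a Lipschitz function of $\theta$. The closed loop is therefore a globally Lipschitz differential equation. The function $\sum_j(g_j-u_j)$ is strictly increasing and vanishes at $\omega^*$. Hence every equilibrium has frequency $\omega^*$, idle limiters and $F(\theta)=F^*$, and it solves OFC.

For a radial network, choose any bus as the root. The controllers do not use this choice. For a non-root bus $j$, let $i(j)$ be its parent and $Y_j$ the capacity of the line joining them. Let $S_j$ consist of $j$ and its descendants, and put

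$$
\eta_j:=\theta_{i(j)}-\theta_j,\qquad X_j:=Y_j\sin\eta_j,\qquad f_j(\omega):=\sum_{k\in S_j}g_k(\omega).
$$

Thus $X_j$ is the flow into $S_j$, and $f_j(\omega)$ is the flow that $S_j$ needs in order to run at frequency $\omega$.

**Condition 3.** For every non-root bus $j$,

$$
\max\{|f_j(\underline\omega)|,|f_j(\overline\omega)|\}+\Delta\sum_{k\in S_j}\sqrt{2M_kY_k}<Y_j. \tag{4}
$$

**Remark 1.** The first term of (4) asks that the primary response called for within the band can be delivered. The second is a margin for inertia. Consider a machine with inertia constant 5 s on a 60 Hz system, connected through a line of capacity 2 pu. For a band of $\pm0.1$ Hz its margin is about 0.41 pu.

## IV. GLOBAL STABILITY OF CLOSED-LOOP EQUILIBRIUM

Conditions 1 and 2 are assumed throughout this section. A tilde denotes the deviation from the equilibrium value. Constants $C$ are independent of time, of the trajectory, of $\varepsilon$, and of the shape of the limiters. Constants $K$ are only required to be independent of time. Both may change from line to line.

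We bound the pole slips by $\varepsilon$ times the time spent away from the optimal flows. We then bound that time by the dissipated energy, and the energy by the pole slips. For small $\varepsilon$ these three estimates force boundedness.

### A. Estimates for General Networks

**Lemma 1.** Let $\sigma>0$ and $(D_j+L_j)\varepsilon<\sigma$ for all $j$. For every trajectory there is $t_0$ such that, for all $t\ge t_0$ and all $j$,

$$
\underline\omega-\varepsilon\le\omega_j\le\overline\omega+\varepsilon,\qquad g_j(\underline\omega)-\sigma\le D_j\omega_j-p_j\le g_j(\overline\omega)+\sigma. \tag{5}
$$

*Proof.* If the input of (2) eventually stays in a closed interval, the distance from $p_j$ to that interval tends to zero. In particular $p_j$ approaches $[\underline p_j,\overline p_j]$. By Condition 2, after some time $M_j\dot\omega_j$ is below a negative constant whenever $\omega_j\ge\overline\omega+\varepsilon$. This is impossible at a load bus. A generator leaves that region in finite time and does not return. The lower bound is symmetric.

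From then on $\phi_j(\omega_j)$ lies in $[\phi_j(\overline\omega)-L_j\varepsilon,\ \phi_j(\underline\omega)+L_j\varepsilon]$. The first sentence of the proof now gives the second part of (5). ∎

Define

$$
\Theta(t):=\max_{\text{lines }(j,k)}|\theta_{jk}(t)-\theta_{jk}(t_0)|,\qquad Q(t):=\int_{t_0}^t\Big(|\tilde\omega|^2+\sum_j|u_j|\Big)ds .
$$

**Lemma 2.** We have $Q\le K+C\Theta$. Moreover, if $X$ is the flow through a bridge into the set $S$ of buses on one side, and $X^*:=\sum_{k\in S}g_k(\omega^*)$, then

$$
\int_{t_0}^t(X-X^*)^2ds\le K+CQ(t).
$$

*Proof.* We use the energy function of [3] together with a storage function of the type in [5]:

$$
V:=\sum_{j\in\mathcal G}\Big(\frac{M_j\tilde\omega_j^2}{2}+\frac{\tau_{g,j}\tilde a_j^2+2\tau_{b,j}\tilde p_j^2}{2L_j}\Big)+\sum_{\text{lines }(j,k)}Y_{jk}(1-\cos\theta_{jk})-\sum_jF_j^*\theta_j .
$$

Since $\sum_jF_j^*=0$, $V$ depends on the angles only through their differences.

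At a generator drop the index, and put $w=-L\tilde\omega$ and $q=\tilde p^c$. Condition 1 gives $q(q-w)\le0$. Expanding the squares verifies the identity

$$
\frac{w^2}{4}+w\tilde p+\frac{q(q-w)}{2}+\tilde a(\tilde a-q)+2\tilde p(\tilde p-\tilde a)=\Big(\frac{w-q}{2}+\tilde p\Big)^2+\Big(\frac q2-\tilde a+\tilde p\Big)^2 .
$$

The storage term of that generator therefore has derivative at most $L\tilde\omega^2/4-\tilde\omega\tilde p$. By (1), the remaining terms of $V$ have derivative $\sum_j\tilde\omega_j(-D_j\tilde\omega_j+\tilde p_j+u_j)$.

At loads, $\tilde\omega_j\tilde p_j\le0$. At all buses, $\tilde\omega_ju_j\le-\delta|u_j|$ with $\delta=\min\{\overline\omega-\omega^*,\omega^*-\underline\omega\}$. Hence, at all times,

$$
\dot V\le-\nu|\tilde\omega|^2-\delta\sum_j|u_j| \tag{6}
$$

for some $\nu>0$. All terms of $V$ except the last are nonnegative, so $V(t_0)-V(t)\le K+C\Theta(t)$. This proves the first claim.

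Let $y=X-X^*$ and $N=\sum_{k\in S}M_k\tilde\omega_k$. Summing (1) over $S$ gives

$$
y=\dot N+\sum_{k\in S}(D_k\tilde\omega_k-\tilde p_k-u_k).
$$

Multiply by $y$ and integrate, treating $y\dot N$ by parts. We have $|y|\le C$, $|\dot y|\le C|\tilde\omega|$, $|N|\le C|\tilde\omega|$, and $N$ is bounded by (5). Also $\int\tilde p_k^2\le K+C\int|\tilde\omega|^2$, because (2) is a stable linear filter and $\phi_k$ is Lipschitz. Young's inequality gives $\int y^2\le\frac12\int y^2+K+CQ$. ∎

The next lemma concerns a single line. In its application, $v$ and $w$ measure how far the receiving and sending ends lag behind the highest attainable frequency, and $E$ is the energy stored at the receiving end. Functions that grow linearly on average in an angle are classical in the theory of pendulum-like systems [7]. The one below is designed to exploit the signs of $v$ and $w$.

**Lemma 3.** Let $Y>0$, $e\ge0$ and $b<h<Y$, with $2\sqrt{Ye}<h-b$. There are $m>0$ and $\gamma\in(0,1]$, depending only on these numbers, with the following property.

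Let $\eta,E$ be $C^1$ on $[t_0,\infty)$, and let $E$ take values in an interval of length $e$. Put $X=Y\sin\eta$. Suppose that

$$
\dot\eta=v-w,\qquad \dot E\le-v(X-b)+r+\kappa,
$$

where $v,w,r\ge0$ are continuous and $\kappa\ge0$ is constant. Then

$$
\gamma\big(\eta(t)-\eta(t_0)\big)+\int_{t_0}^tw\,\mathbf 1\{X>h\}\,ds\le2\pi+\frac em+\frac1m\int_{t_0}^t\big(r+\kappa\,\mathbf 1\{X>b+m\}\big)ds. \tag{7}
$$

*Proof.* Choose $m>0$ with $m+Ye/m\le h-b$. Let $E_0$ be the midpoint of the interval containing $E$, and define

$$
\zeta:=\eta+\frac{E-E_0}{m},\qquad h':=b+m+\frac{Ye}{2m},\qquad\chi(x):=\int_0^x\mathbf 1\{Y\sin s>h'\}\,ds .
$$

Since $|Y\sin\zeta-X|\le Ye/(2m)$,

$$
X>h\ \Longrightarrow\ Y\sin\zeta>h'\ \Longrightarrow\ X>b+m .
$$

Whenever $X>b+m$,

$$
\dot\zeta\le-w+v\Big(1-\frac{X-b}{m}\Big)+\frac{r+\kappa}{m}\le-w+\frac{r+\kappa}{m}.
$$

For almost every $t$, therefore,

$$
\frac{d}{dt}\chi(\zeta)=\mathbf 1\{Y\sin\zeta>h'\}\,\dot\zeta\le-w\,\mathbf 1\{X>h\}+\frac{r+\kappa\,\mathbf 1\{X>b+m\}}{m}.
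$$

Put $\gamma=\chi(2\pi)/(2\pi)$, which is positive because $h'<Y$. The function $\chi(x)-\gamma x$ is periodic with oscillation at most $2\pi$. So the increment of $\chi(\zeta)$ over $[t_0,t]$ is at least $\gamma(\eta(t)-\eta(t_0))-e/m-2\pi$. Integration gives (7). ∎

### B. Radial Networks

For $m>0$, let $T(t)$ be the measure of the set of times in $[t_0,t]$ at which $|X-X^*|\ge m$ on some bridge.

**Lemma 4.** Suppose the network is radial and Condition 3 holds. There are $m,\varepsilon_1>0$ such that, for all $\varepsilon\le\varepsilon_1$ and every trajectory,

$$
\Theta(t)\le C\big(1+\varepsilon T(t)\big),\qquad t\ge t_0. \tag{8}
$$

*Proof.* Choose $\sigma>0$ so that (4) still holds when $2|\mathcal N|\sigma$ is added to its left side. Write $j\to k$ if $k$ is a child of $j$. For non-root $j$ put

$$
h_j:=f_j(\overline\omega)+\sum_{k\in S_j}\big(\Delta\sqrt{2M_kY_k}+2\sigma\big),\qquad b_j:=g_j(\overline\omega)+\sigma+\sum_{k:j\to k}h_k .
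$$

Then

$$
-Y_j<f_j(\omega^*)\le b_j<h_j<Y_j,\qquad h_j-b_j=\Delta\sqrt{2M_jY_j}+\sigma .
$$

Choose $\varepsilon_1$ so small that Lemma 1 applies and that $e_j:=M_j(\Delta+2\varepsilon_1)^2/2$ satisfies $2\sqrt{Y_je_j}<h_j-b_j$.

For $t\ge t_0$ put $v_j:=\overline\omega+\varepsilon-\omega_j$ and $E_j:=M_jv_j^2/2$. By (5), $v_j\ge0$ and $E_j\in[0,e_j]$. Because the band is common,

$$
\dot\eta_j=v_j-v_{i(j)} .
$$

If $u_j<0$ then $v_j<\varepsilon$, so $-v_ju_j\le\varepsilon R_j$ at all times. From (1) and (5),

$$
\begin{aligned}
\dot E_j&=v_j\Big(D_j\omega_j-p_j-u_j-X_j+\sum_{k:j\to k}X_k\Big)\\
&\le-v_j(X_j-b_j)+\sum_{k:j\to k}v_j(X_k-h_k)_++\varepsilon R_j .
\end{aligned}\tag{9}
$$

At a load bus both sides of the equality vanish, so (9) holds there too.

Define

$$
I_j^+(t):=\int_{t_0}^tv_{i(j)}\,\mathbf 1\{X_j>h_j\}\,ds .
$$

The integral of the $k$-th term of the sum in the last line of (9) is at most $2Y_kI_k^+$. Apply Lemma 3 to each line, obtaining constants $m_j$ and $\gamma_j^+$, and take $m\le\min_jm_j$. Since $b_j\ge f_j(\omega^*)$, the times at which $X_j>b_j+m_j$ are counted by $T$. We get

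$$
\gamma_j^+\big(\eta_j(t)-\eta_j(t_0)\big)+I_j^+\le C\Big(1+\varepsilon T+\sum_{k:j\to k}I_k^+\Big). \tag{10}
$$

Equation (1) is unchanged when $\theta,\omega,p,u$ all change sign. Repeat the argument for the reflected variables, with $-g_j(\underline\omega)$ in place of $g_j(\overline\omega)$, and decrease $m$ if necessary. This gives $\gamma_j^->0$ and functions $I_j^-\ge0$ with

$$
-\gamma_j^-\big(\eta_j(t)-\eta_j(t_0)\big)+I_j^-\le C\Big(1+\varepsilon T+\sum_{k:j\to k}I_k^-\Big). \tag{11}
$$

Let $B_j$ be the larger of the right sides of (10) and (11). Dropping the nonnegative terms $I_j^\pm$ gives $|\eta_j(t)-\eta_j(t_0)|\le CB_j$. Substituting this back gives $I_j^\pm\le CB_j$. Hence $J_j:=|\eta_j(t)-\eta_j(t_0)|+I_j^++I_j^-$ satisfies

$$
J_j\le C\Big(1+\varepsilon T+\sum_{k:j\to k}J_k\Big).
$$

Induction from the leaves proves (8). ∎

We can now state the main result.

**Theorem 1.** Suppose the network is radial and Conditions 1–3 hold. There is $\varepsilon_0>0$ such that the following holds for any $\varepsilon$-limiters with $\varepsilon\le\varepsilon_0$.

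1. Every trajectory of (1)–(3) converges to an equilibrium, and this equilibrium solves OFC. The limiters are idle after a finite time.
2. There is exactly one secure equilibrium, and it is asymptotically stable. If every $\phi_j$ is $C^1$ near $\omega^*$, its attraction region is open and has a complement of Lebesgue measure zero.

*Proof.* Chebyshev's inequality and Lemmas 2 and 4 give

$$
T\le K+CQ\le K+C\Theta\le K+C\varepsilon T .
$$

The last constant $C$ does not depend on $\varepsilon$ or on the trajectory. Choose $\varepsilon_0\le\varepsilon_1$ with $C\varepsilon_0\le1/2$. Since $T(t)$ is finite for each $t$, it follows that $T$ is bounded, and then so are $\Theta$ and $Q$.

The state is thus bounded. The vector field is Lipschitz, so $\omega$ and the generator accelerations $\dot\omega_j$ are uniformly continuous in time. Barbalat's lemma gives $\tilde\omega\to0$, and then $\dot\omega_j\to0$ on $\mathcal G$. The limiters are therefore eventually idle. By (2) and (3), $\tilde a\to0$ and $\tilde p\to0$. By (1), $F(\theta)\to F^*$, so $Y_j\sin\eta_j\to f_j(\omega^*)$. The solutions of $Y_j\sin\eta=f_j(\omega^*)$ form a discrete set, so $\eta_j$ converges. This proves part 1.

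Since $|f_j(\omega^*)|<Y_j$, there are $2^{|\mathcal N|-1}$ equilibria, one for each choice of the signs of $\cos\eta_j\ne0$. Exactly one is secure. The angle terms of $V$ equal

$$
\sum_j\big(Y_j(1-\cos\eta_j)-f_j(\omega^*)\eta_j\big),
$$

so $V$ has a strict local minimum at the secure equilibrium. By (6) it is stable. It is isolated, so by part 1 it is asymptotically stable, and its attraction region is open.

Now let the $\phi_j$ be $C^1$ near $\omega^*$, and consider any other equilibrium. The symmetric matrix $H=\partial F/\partial\theta$ has quadratic form $\sum_jY_j\cos\eta_j\,(x_{i(j)}-x_j)^2$. On a tree the differences $x_{i(j)}-x_j$ are independent, so $H$ has a negative eigenvalue.

Put $\ell_j=-\phi_j'(\omega^*)\ge0$, and let $Z(s)$ be diagonal with entries

$$
Z_j(s)=M_js+D_j+\frac{\ell_j}{(1+\tau_{g,j}s)(1+\tau_{b,j}s)}\ \ (j\in\mathcal G),\qquad Z_j(s)=D_j+\ell_j\ \ (j\in\mathcal L).
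$$

The least eigenvalue of $sZ(s)+H$ is negative at $s=0$ and positive for large $s$. Hence $(sZ(s)+H)x=0$ for some $s>0$ and $x\ne0$. The vector $x$ is not constant, because $H$ annihilates constant vectors and $sZ(s)$ does not. So the linearization has the eigenvalue $s>0$.

We use the center-stable manifold theorem [14, Theorem III.7]. If a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point, then the points whose forward orbits stay near that point lie on a graph of positive codimension. Apply this to the time-one map, which is bi-Lipschitz. The set attracted to the equilibrium lies in countably many preimages of a null set, so it is null. Part 1 completes the proof. ∎

The line condition is sharp in two senses.

**Corollary 1.** Consider a radial network satisfying Condition 1.

1. If $|f_j(\omega^*)|<Y_j$ for all $j$, the conclusions of Theorem 1 hold for every sufficiently narrow band, with capacities satisfying Condition 2 and $\varepsilon$ sufficiently small. If $|f_j(\omega^*)|>Y_j$ for some $j$, no equilibrium exists for any band containing $\omega^*$.
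2. Fix the band. Suppose an equilibrium exists for every constant change of the root injection that keeps $\omega^*$ inside the band. Then $\max\{|f_j(\underline\omega)|,|f_j(\overline\omega)|\}\le Y_j$ for all $j$. If the non-root buses have no inertia, this is Condition 3 up to equality.

*Proof.* The left side of (4) tends to $|f_j(\omega^*)|$ as the band shrinks to $\omega^*$. At any equilibrium $X_j=f_j(\omega^*)$. This gives part 1. Changing the root injection leaves every $f_j$ unchanged and can place $\omega^*$ anywhere in the band. This gives part 2. ∎

**Remark 2.** A narrow band requires a prior estimate of $\omega^*$. For a fault that leaves the injections unchanged, $\omega^*$ is the pre-fault frequency, which every bus has measured. For unknown load changes one uses a fixed band and checks (4).

**Remark 3.** Lemmas 1 and 4 do not use the bound $L_j<4D_j$. Under Conditions 2 and 3, the long-run slip rate $\limsup_{t\to\infty}\Theta(t)/t$ is thus $O(\varepsilon)$ for any generator gains, even if the equilibrium is unstable.

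### C. Radially Interconnected Meshed Areas

Any network splits into *areas* when its bridges are removed, and the bridges join the areas in a tree. Let the lines inside areas have capacities $\lambda Y^0_{jk}$. For an area $A$ put

$$
U_A:=\sum_{\text{lines }(j,k)\text{ in }A}Y^0_{jk}(1-\cos\theta_{jk}),
$$

regarded as a function on the torus of angle differences within $A$.

**Condition 4.** For every area with more than one bus, all critical points of $U_A$ are nondegenerate.

**Remark 4.** Condition 4 holds for almost all $Y^0$. To see this, fix a set $\mathcal Z$ of lines in $A$. The points at which $\sin\theta_{jk}$ vanishes exactly on $\mathcal Z$ form an open subset of finitely many subtori. There the differentials of $\cos\theta_{jk}$, $(j,k)\notin\mathcal Z$, span the cotangent space. By Sard's theorem, for almost all weights off $\mathcal Z$, the restriction of $U_A$ has only nondegenerate, hence countably many, critical points. These do not depend on the weights on $\mathcal Z$.

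At each such point the determinant of the full Hessian is a polynomial in the weights on $\mathcal Z$. Give weight $t$ to a spanning forest of $\mathcal Z$ and weight zero to its other lines. The leading coefficient in $t$ is then a nonzero multiple of the determinant of the restricted Hessian. So the polynomial is not identically zero, and Fubini's theorem gives the claim.

**Theorem 2.** Suppose Conditions 1 and 4 hold, and the optimal flow $X^*$ on every bridge is strictly below its capacity in absolute value. There is $\lambda_0$, depending only on the graph, $Y^0$, the bridge capacities and $F^*$, with the following property. For each $\lambda\ge\lambda_0$, every sufficiently narrow band with capacities satisfying Condition 2, and all sufficiently small $\varepsilon$, every trajectory converges to an equilibrium that solves OFC.

*Proof.* Constants $C_1,C_2,\dots$ depend only on the data listed for $\lambda_0$. Choose $\sigma\in(0,1]$ so that $|X^*|+2|\mathcal N|\sigma$ is below the capacity on every bridge. Put $\Omega=\Delta/2$ and take $\varepsilon\le\Omega$. If the band is narrow and $\varepsilon$ is small, Lemma 1 gives, after some time,

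$$
|D_j\omega_j-p_j-g_j(\omega^*)|\le\sigma\quad\text{for all }j. \tag{12}
$$

*Step 1: each area settles near a critical point.* This step follows the usual pattern for multistable systems with bounded inputs; compare [15].

Let $A$ have more than one bus, and put $G_j:=\lambda\,\partial U_A/\partial\theta_j$. For $j\in A$, (1) and (12) give

$$
M_j\dot\omega_j=q_j+u_j-G_j,\qquad|q_j|\le C_1,
$$

where $q_j$ includes the bridge flows. Let $\varpi_j$ be $\omega_j$ minus the center of the band. Then $|\varpi_j|\le2\Omega$ and $\varpi_ju_j\le-\Omega|u_j|$.

Put $s:=G/\sqrt{1+|G|^2}$. Then $|s|\le1$, $s\cdot G\ge|G|-1$, and $|\dot s|\le|\dot G|\le C_2\lambda\Omega$. Define

$$
W:=\lambda U_A+\sum_{j\in A}M_j\big(\tfrac12\varpi_j^2+\Omega\varpi_js_j\big).
$$

Using $\sum_{j\in A}G_j=0$, we find

$$
\dot W=\sum_{j\in A}(\varpi_j+\Omega s_j)(q_j+u_j)-\Omega\,s\cdot G+\Omega\sum_{j\in A}M_j\varpi_j\dot s_j .
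$$

The terms containing $u_j$ are nonpositive. Take $\Omega$ so small, depending on $\lambda$ and the inertias, that the last term is at most $\Omega$ and $|W-\lambda U_A|\le1/\lambda$. Then $\dot W\le-\Omega$ whenever $|G|\ge C_3:=3|A|C_1+3$.

Lift the angle differences in $A$ to Euclidean space. By Condition 4, for large $\lambda$ the set $\{|G|<C_3\}$ lies in closed balls of radius $C_4/\lambda$ around the critical points. These balls are at least $C_5>0$ apart. On the ball around $z$ we have $|W-\lambda U_A(z)|\le C_6/\lambda$.

Since $W$ is bounded, the trajectory is in some ball at arbitrarily large times. Its speed is at most $C_7\Omega$. An excursion of path length $\ell$ outside the balls, from the ball of $z$ to that of $z'$, therefore satisfies

$$
\ell/C_7\le\lambda\big(U_A(z)-U_A(z')\big)+2C_6/\lambda .
$$

If $z'\ne z$, then $\ell\ge C_5$, which for large $\lambda$ forces $U_A(z')<U_A(z)$. There are finitely many critical values, so this happens only finitely often. All later excursions have $\ell\le2C_6C_7/\lambda$. After increasing $t_0$, the angle differences in each area thus stay within $C_8/\lambda$ of one critical point.

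*Step 2: each area acts as one bus.* Root the tree of areas. A non-root area $A$ is fed at a bus $j(A)$ by a bridge from a bus $i(A)$, with capacity $Y_A$ and flow $X_A$. Starting from the leaves, define

$$
b_j:=g_j(\omega^*)+\sigma+\sum_{B:\,i(B)=j}h_B,\qquad b_A:=\sum_{j\in A}b_j,\qquad h_A:=b_A+\sigma .
$$

Then $-Y_A<X_A^*\le b_A<h_A<Y_A$. With $v_j$ as in Lemma 4, put

$$
E_A:=\sum_{j\in A}\tfrac12M_jv_j^2+\lambda U_A+\sum_{j\in A}b_j\,(\theta_j-\theta_{j(A)}).
$$

The derivatives of the last two terms are $-\sum_{j\in A}G_jv_j$ and $\sum_{j\in A}b_j(v_{j(A)}-v_j)$. The calculation in (9), with (12), now gives

$$
\dot E_A\le-v_{j(A)}(X_A-b_A)+\sum_{B:\,i(B)\in A}v_{i(B)}(X_B-h_B)_++\varepsilon\sum_{j\in A}R_j .
$$

By Step 1, for a narrow band $E_A$ stays in an interval of length $C_9/\lambda$. This also holds for a single-bus area, where only the kinetic term remains. Choose $\lambda_0$ so that $2\sqrt{Y_AC_9/\lambda_0}<\sigma$ for all $A$. Lemma 3 then gives (10) with areas in place of buses, and reflection gives (11). The same induction, together with Step 1 for the lines inside areas, proves (8).

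*Step 3: convergence.* As in Theorem 1, Lemma 2 and (8) show for small $\varepsilon$ that $\omega,a,p$ converge and $F(\theta)\to F^*$. The bridge flows therefore converge, and so do the bridge angles. Within each area $\nabla U_A$ converges. For large $\lambda$, $\nabla U_A$ is a diffeomorphism on a neighborhood of the ball found in Step 1. Hence the remaining angle differences converge. ∎

## V. CASE STUDY

We give three analytical examples. In the first two, all buses are load buses and all line capacities equal one.

### A. Closing the Loop Can Shrink the Attraction Region

Let bus 0 feed buses 1 and 2, and fix any $\rho\in(0,1/4]$. Bus 0 supplies $3\rho$ and has $D_0=1$. Bus $k=1,2$ consumes $k\rho$ and has $D_k=1/10$. Thus $\omega^*=0$.

Without control, $|\omega_0|<3$ and $\dot\eta_k=\omega_0-10(\sin\eta_k-k\rho)$. This is negative where $\sin\eta_k=1$ and positive where $\sin\eta_k=-1$. The angles are therefore bounded. By (6) and the argument of Theorem 1, almost every trajectory converges to the secure equilibrium.

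Now add linear load control at buses 1 and 2, with bounds wide enough never to be reached and with no limiters. Choose $D_1+L_1=1/(3\mu)$ and $D_2+L_2=1/\mu$, with $\mu>0$ small. The equilibria do not move. Put $\alpha=(\eta_1+\eta_2)/2$, $\beta=(\eta_2-\eta_1)/2$ and $z=2\cos\beta$. Then

$$
\dot\alpha=3\rho-z\sin\alpha+O(\mu),\qquad\dot\beta=\frac\mu2\big(z\sin\alpha-4\sin\beta\cos\alpha-\rho\big).
$$

Consider the interval of $\beta\in(0,\pi/2)$ on which $\rho\le z\le5\rho/2$. There $\alpha$ increases. Integrating $d\beta/d\alpha$ over one turn shows that $\beta$ changes by

$$
\pi\mu\Big(\frac{2\rho}{\sqrt{9\rho^2-z^2}}-1\Big)+O(\mu^2).
$$

For small $\mu$ this is positive at the lower end of the interval, where $z=5\rho/2$, and negative at the upper end, where $z=\rho$. The return map is increasing, so it sends the interval into its interior. An open set of initial states therefore slips poles forever.

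Thus the control of [1] can destroy almost global convergence at arbitrarily light loading. Multiplying all three total slopes by a common factor only rescales time. By Corollary 1, limiters with a narrow band restore almost global convergence.

### B. The Bands Must Agree

Let a hub supply $n\rho$ to $n$ identical leaves, each consuming $\rho$. All buses have damping $D$ and constant $\phi_j$. Give the leaves the band $[-1,1]$ and the hub the band $[-\Omega_0,\Omega_0]$, for any $\Omega_0>1$, with capacities as in Condition 2. Put

$$
\kappa=\frac{\Omega_0-1}{\Omega_0+1},\qquad\rho=1-\frac\kappa2,\qquad D<\frac{\kappa}{2\Omega_0}.
$$

Condition 3 holds for either band.

As $\varepsilon\to0$ the vector field converges uniformly to the one given by

$$
\omega_k=\Big[\frac{\sin\eta_k-\rho}{D}\Big]_{-1}^{1},\qquad\omega_0=\Big[\frac{n\rho-\sum_k\sin\eta_k}{D}\Big]_{-\Omega_0}^{\Omega_0}.
$$

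While $\omega_0=\Omega_0$, all $\eta_k$ follow the same periodic rotation, with speed in $[\Omega_0-1,\Omega_0+1]$. The time average of $1-\sin\eta_k$ is then at least $\kappa$. Place the leaves at equal time spacings on this rotation, as in the splay states of [16]. For large $n$ we have $n\rho-\sum_k\sin\eta_k>n\kappa/4>D\Omega_0$ at all times. The hub therefore stays at $\Omega_0$, and the motion is periodic and out of step.

This motion persists for small $\varepsilon>0$. Measure phases by time along the rotation, with period one. Give leaf $k$ the phase $(k-1)/n+x_k$, with $x_1=0$. Follow the flow until leaf $n$ reaches phase one, then relabel the leaves cyclically. For small $x$ the limiting map is $x'_{k+1}=x_k-x_n$. It is linear and has no nonzero fixed point. By Brouwer's theorem, every continuous map uniformly close to it has a fixed point near zero. By symmetry, that point gives a periodic out-of-step motion.

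Hence any fixed mismatch of the bands defeats Theorem 1 on some star.

### C. Cycles Require an Additional Condition

Take a four-cycle with equal capacities $\lambda$. Let buses 1 and 3 be identical, let buses 2 and 4 be identical, and let $F_1^*\ne0$. Consider the set on which $\theta_3=\theta_1+\pi$, $\theta_4=\theta_2+\pi$, and identical buses have equal internal states. On this set $F(\theta)=0$, and the set is invariant. No trajectory in it converges to an equilibrium, however large $\lambda$ is and however narrow the band. Condition 4 therefore cannot be dropped from Theorem 2.

## VI. CONCLUSION AND FUTURE WORK

We have shown that a common frequency band makes decentralized primary frequency control globally convergent on lossless radial networks with constant voltage magnitudes. With generator gains below four times the damping, and with sufficiently steep and large limiters on a narrow band around the optimal frequency, convergence holds up to the static transfer limit. Load control without limiters can instead shrink the attraction region.

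Several restrictions remain. The limiters act only for a finite time, but their capacity exceeds that of the incident lines, and our value of $\varepsilon_0$ can be exponentially small in the depth of the tree. Theorem 2 allows bridges to approach their limits but needs stiff areas, and its limiting equilibrium need not be secure. We leave open the least limiter capacity that suffices, heavily loaded cycles, and models with losses and voltage dynamics.
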